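# Improved Hardness and Approximation Bounds for Vehicle Routing with Compatibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimum-makespan routing of $n$ customers in a symmetric metric, where each vehicle may serve only a given subset of the customers. Yu, Nagarajan and Shen gave a $(2\lceil\ln n\rceil+1)$-approximation algorithm and a $(1-o(1))\ln n$ hardness bound. We improve both results. The main one is that the gaps of set cover and metric TSP multiply: for a constant $\rho\ge1$, a $(\rho+o(1))\ln n$-approximation would estimate the optimal TSP tour length within $\rho+\epsilon$. Hence, unless $\mathcal P=\mathcal{NP}$, there is no $(\frac{111}{110}-\epsilon)\ln n$-approximation, and the set cover ratio is unattainable. We also give a deterministic algorithm with ratio $2\ln n-2\ln\ln n+O(1)$, which improves the second-order term but not the leading constant. Finally, assuming $\mathcal P\ne\mathcal{NP}$, we identify the best leading constant for estimating the optimal makespan with the threshold of a constant-gap decision problem.

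**Keywords** vehicle routing, minimum makespan, hardness of approximation, approximation algorithm

## 1 Introduction

A Vehicle Routing Problem (VRP) asks for routes along which a fleet visits a set of customers; see [21] for a survey. Its simplest case is the Traveling Salesman Problem (TSP). When several vehicles work in parallel, service ends with the longest route, whose length is called the makespan. For interchangeable vehicles, the makespan can be approximated within a constant factor [2, 8].

Yu, Nagarajan and Shen [22], motivated by home health care, studied fleets in which each vehicle is qualified for only some customers. A solution must then decide who serves each customer, which is a covering problem. It must also order the visits, which is a routing problem. Their algorithm loses a factor $\ln n$ on the first decision and a factor $2$ on the second. Their lower bound accounts only for the first.

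This leaves open whether the routing loss is necessary. Routes that are already $\ln n$ times too long might have room to absorb it. We show that they do not, unless $\mathcal P=\mathcal{NP}$.

### 1.1 Problem Definition and Formulation

An instance of the minimum makespan VRP with compatibility constraints (VRPCC) has a depot $0$, a set $V^+$ of $n$ customers, and symmetric rational distances $c$ satisfying the triangle inequality. Distinct nodes are at positive distance, so after scaling we may assume that these distances are positive integers. The fleet $K$ has $m$ vehicles, and vehicle $k$ is compatible with the customers in $V_k\subseteq V^+$. Every customer has a compatible vehicle.

A *route* for vehicle $k$ is a tour through the depot and a subset of $V_k$, possibly empty. Let $\mathcal R_k$ be the set of these routes and $c(R)$ the length of a route $R$. We seek one route per vehicle, together visiting all customers, with minimum makespan $\mathrm{OPT}$. Several routes of one vehicle can be concatenated, and repeated visits can be shortcut at no extra cost.

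We will use the following relaxation, whose optimal value is denoted by $\mathrm{LP}$.

$$\text{minimize}\quad\lambda \tag{1}$$

$$\text{subject to}\quad\sum_{R\in\mathcal R_k}c(R)\,z_{kR}\le\lambda\quad\forall k\in K \tag{2}$$

$$\sum_{k\in K}\ \sum_{R\in\mathcal R_k:\,v\in R}z_{kR}\ge1\quad\forall v\in V^+ \tag{3}$$

$$z\ge0. \tag{4}$$

Constraints (2) bound the fractional load of each vehicle, and constraints (3) cover each customer fractionally. Since $\mathrm{LP}\le\mathrm{OPT}$, the next problem is well defined for every constant $\gamma\ge1$.

**Problem.** *Gap($\gamma$)*

Input: A VRPCC instance and a rational number $B>0$.

Output: "Yes" if $\mathrm{OPT}\le B$, and "no" if $\mathrm{LP}>\gamma B$. Otherwise either answer is allowed.

All algorithms in this paper are deterministic and run in polynomial time. An *$\alpha$-estimation algorithm* returns a number between the optimal value and $\alpha$ times that value. Every $\alpha$-approximation algorithm is an $\alpha$-estimation algorithm, so lower bounds for estimation also apply to approximation.

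### 1.2 Main Results

**Theorem 1.** *Let $\rho\ge1$ be a constant. If VRPCC has a $(\rho+o(1))\ln n$-estimation algorithm, then metric TSP has a $(\rho+\epsilon)$-estimation algorithm for every fixed $\epsilon>0$. In particular, unless $\mathcal P=\mathcal{NP}$, VRPCC has no $(\frac{111}{110}-\epsilon)\ln n$-approximation algorithm for any fixed $\epsilon>0$.*

**Theorem 2.** *Let $t$ be the least positive integer with $te^t\ge n$. VRPCC has a $(2t+1)$-approximation algorithm. For $n\ge3$, this ratio is at most $2\ln n-2\ln\ln n+5$.*

**Theorem 3.** *Assume $\mathcal P\ne\mathcal{NP}$, and let $\rho^*$ be the infimum of all $\gamma\ge1$ for which Gap($\gamma$) is solvable in polynomial time. Then $\frac{111}{110}\le\rho^*\le2$. For every fixed $\epsilon>0$, VRPCC has a $(\rho^*+\epsilon+o(1))\ln n$-estimation algorithm and no $(\rho^*-\epsilon)\ln n$-estimation algorithm.*

Theorem 1 treats TSP as a black box, so any stronger gap hardness for TSP transfers automatically. It also gives a barrier well above $111/110$. A $1.49\ln n$-approximation for VRPCC would improve the best published guarantee for estimating the metric TSP optimum, which is about $3/2-10^{-34}$ [12, 14].

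The proof has two steps. We first place a set cover instance at every location of a routing instance. In the negative case each location must then be visited by many vehicles, and their routes form a fractional solution. However, fractional solutions may use partial tours that avoid the difficult parts of a TSP instance. We therefore nest weighted copies of the TSP instance so that partial tours gain almost nothing. Section 2 carries out both steps.

The ratio in Theorem 2 is strictly below $2\lceil\ln n\rceil+1$ for every $n\ge21$, and the difference grows without bound. The algorithm stops sampling routes early and serves the remaining customers individually. A customer with few compatible vehicles is unlikely to remain, while one with many is easy to place. The details are in Section 3.

Theorem 3, proved in Section 4, shows that the first step of our reduction loses nothing in the leading constant. We do not determine the value of $\rho^*$, and whether the constant $2$ can be lowered remains open.

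### 1.3 Related Work

To our knowledge, the bounds of [22] are the best previous ones for VRPCC. Their hardness proof balances the vehicles' loads by rotating the sets across copies of a set cover instance. We reuse that rotation. The $\ln n$ threshold for set cover is due to Feige [9], and its $\mathcal{NP}$-hardness to Moshkovitz [17] and Dinur and Steurer [7].

The hardness bound for metric TSP was raised to $123/122$ in [15], to $117/116$ in [6], and to $111/110$ by Nagda, Raghavan and Thakurta [18]. Composing an instance with itself is a standard amplification device, used for longest paths in [13]. The weights in our composition are Bird's cost shares for a minimum spanning tree [4].

The algorithm of [22] repeatedly solves a maximum coverage problem with group budgets [5], using the LP method of Martin and Salavatipour [16] and Garg's 2-approximation for $k$-TSP [10]. The factor $2$ was recently beaten for $k$-MST [11], but we know of no such improvement for $k$-TSP. We keep Garg's subroutine and the fractional choice of routes, and change the rounding.

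Randomized rounding followed by a repair step is a familiar approach to covering problems [20]. The term $\ln n-\ln\ln n$ parallels Slavík's bound for greedy set cover [19]. We also use multiplicative weights [3] and pipage rounding [1].

## 2 Hardness of Approximation for VRPCC

We rely on two known results.

**Theorem 4** ([7], Section 6.2 of the full version, following [9, 17])**.** *For every fixed $\delta\in(0,1)$, a 3SAT formula $\varphi$ can be mapped in polynomial time to sets $S_0,\dots,S_{s-1}$ with union $\mathcal U$ and an integer $\kappa\ge1$, such that:*

1. *$\max\{s,|\varphi|\}\le|\mathcal U|^\delta$;*
2. *if $\varphi$ is satisfiable, at most $\kappa$ of the sets cover $\mathcal U$;*
3. *otherwise every cover has at least $(1-\delta)\kappa\ln|\mathcal U|$ sets.*

The first property is not stated in Corollary 1.5 of [7], but follows from the parameters of its proof. That proof uses a label cover instance of size $n_1\ge|\varphi|$ with at most $n_1$ labels, and an arbitrarily large constant $D$. There is one set per vertex-label pair, so $s\le n_1^2$, while $n_1^D\le|\mathcal U|\le n_1^{D+1}$. In the unsatisfiable case every cover has at least $(1-4/D)\kappa\ln(n_1^D)$ sets.

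**Theorem 5** ([18])**.** *For every constant $1\le\gamma<111/110$, given a metric TSP instance and a number $L$, it is $\mathcal{NP}$-hard to distinguish whether the optimum is at most $L$ or greater than $\gamma L$.*

Our first lemma multiplies a gap between $\mathrm{OPT}$ and $\mathrm{LP}$ by $\ln n$.

**Lemma 6.** *If VRPCC has a $(\rho+o(1))\ln n$-estimation algorithm for a constant $\rho\ge1$, then Gap($\gamma$) is solvable in polynomial time for every constant $\gamma>\rho$.*

*Proof.* Fix a rational $\delta\in(0,1)$ so small that

$$\gamma':=\frac{(1-\delta)\gamma}{(1+\delta)(1+2\delta)}>\rho.$$

Let $(I,B)$ be an input of Gap($\gamma$), where $I$ has $n_0$ customers. The statement $\mathrm{OPT}(I)\le B$ is in $\mathcal{NP}$, so we can construct a formula $\varphi$ that is satisfiable exactly when it holds. Pad $\varphi$ so that $|\varphi|\ge n_0$, and apply Theorem 4. Write $[s]=\{0,\dots,s-1\}$.

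*Construction.* Take $s$ copies of the weighted complete graph of $I$, indexed by $i\in[s]$, and identify their depots. For each copy $i$, customer $v$ of $I$, and element $u\in\mathcal U$, attach a new leaf $(i,v,u)$ to node $v$ of copy $i$. These leaves are the customers of a new instance $I'$. Their number is

$$n=s\,n_0\,|\mathcal U|\le|\mathcal U|^{1+2\delta}. \tag{5}$$

Every leaf edge has length $\delta B/(2n)$, and $I'$ uses the shortest-path distances of the resulting graph.

The fleet of $I'$ is $K\times[s]$. Vehicle $(k,j)$ is compatible with $(i,v,u)$ exactly when

$$v\in V_k\qquad\text{and}\qquad u\in S_{(i+j)\bmod s}.$$

This construction takes polynomial time.

*Completeness.* Suppose $\mathrm{OPT}(I)\le B$, with optimal routes $R_k$. There is a cover indexed by a set $C\subseteq[s]$ with $|C|\le\kappa$. Let vehicle $(k,j)$ follow $R_k$ in every copy $i$ with $(i+j)\bmod s\in C$. There are exactly $|C|$ such copies.

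Consider a customer $(i,v,u)$. Some route $R_k$ contains $v$, and some $\ell\in C$ has $u\in S_\ell$. Vehicle $(k,(\ell-i)\bmod s)$ is compatible with this customer and passes node $v$ of copy $i$. It serves the customer by a detour along the leaf edge. All detours together cost $\delta B$, so

$$\mathrm{OPT}(I')\le\kappa B+\delta B\le(1+\delta)\kappa B. \tag{6}$$

*Soundness.* Suppose $\mathrm{LP}(I)>\gamma B$. Then $\mathrm{OPT}(I)>B$, so every cover has at least $\kappa':=(1-\delta)\kappa\ln|\mathcal U|$ sets.

Take a solution of $I'$ with makespan $Z$, and expand each route into a closed walk of equal length in the graph. The edges that vehicle $(k,j)$ traverses in copy $i$ form a closed walk from the depot. Shortcut this walk to the nodes $v$ for which the vehicle serves some $(i,v,u)$. The result is a route $R_{kji}\in\mathcal R_k$ of $I$, and

$$\sum_{i\in[s]}c(R_{kji})\le Z.$$

For fixed $i$ and $v$, the sets $S_{(i+j)\bmod s}$ over all pairs $(k,j)$ with $v\in R_{kji}$ cover $\mathcal U$. Thus there are at least $\kappa'$ such pairs.

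Now give each $R_{kji}$ weight $1/(s\kappa')$ as a route of vehicle $k$, adding weights when routes coincide. Each customer of $I$ lies on at least $s\kappa'$ of these routes, so (3) holds. The load of vehicle $k$ is at most $sZ/(s\kappa')$. Hence $\mathrm{LP}(I)\le Z/\kappa'$, and (5) gives

$$\mathrm{OPT}(I')>\kappa'\gamma B\ge(\gamma'\ln n)\,(1+\delta)\kappa B. \tag{7}$$

The bounds (6) and (7) differ by a factor $\gamma'\ln n$. Padding $\varphi$ makes $n$ larger than any required constant. Since $\gamma'>\rho$, the assumed estimate of $\mathrm{OPT}(I')$ distinguishes the two cases. □

Next we convert a TSP instance into one whose fractional and integral optima nearly agree.

**Lemma 7.** *Fix an integer $h\ge1$. From a metric TSP instance with optimum $\tau>0$, one can construct in polynomial time a single-vehicle VRPCC instance with*

$$h\tau\le\mathrm{LP}\le\mathrm{OPT}\le(h+2)\tau.$$

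*Proof.* Let $(X,d)$ be the TSP instance, with coincident points merged. Take a minimum spanning tree, of length $M\le\tau$, and root it at some $r\in X$. For $v\ne r$, let $\ell_v$ be the length of the edge from $v$ to its parent. The numbers $\ell_v/M$ are positive and sum to $1$.

*Construction.* We build a graph whose nodes are the depot and all sequences over $X\setminus\{r\}$ of length at most $h$. A sequence $\sigma=(v_1,\dots,v_j)$ has *level* $j$ and *weight*

$$w(\sigma)=\prod_{i=1}^j\frac{\ell_{v_i}}{M}.$$

The weights on each level sum to $1$.

Join the depot to the empty sequence by an edge of length $M$. For each $\sigma$ of level less than $h$, place a complete graph on $\sigma$ and its children $\sigma v$. In this *block*, $\sigma$ represents $r$, the child $\sigma v$ represents $v$, and the lengths are those of $d$ multiplied by $w(\sigma)$.

The customers are the nodes of level $h$, with shortest-path distances. All of them are compatible with the single vehicle.

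*Upper bound.* Take an optimal tour in every block and two copies of the depot edge. These edges form a connected Eulerian multigraph. The blocks of each level contribute $\tau$ in total, so $\mathrm{OPT}\le2M+h\tau\le(h+2)\tau$.

*Lower bound.* We claim that every route $R$ satisfies

$$c(R)\ge h\tau\sum_{\sigma\in R\cap V^+}w(\sigma). \tag{8}$$

Assume $R$ is nonempty and expand it into a closed walk in the graph. Let $f_j$ be the total weight of the level-$j$ nodes visited by the walk. A node can be reached only through its prefixes, so $1=f_0\ge f_1\ge\dots\ge f_h$.

Consider a visited node $\sigma$ of level $j<h$. Whenever the walk leaves the block of $\sigma$, it can return only through the node at which it left. Its edges in the block therefore form a closed walk, possibly empty, through $\sigma$ and all visited children.

For every unvisited child $\sigma v$, add two copies of the block edge corresponding to the parent edge of $v$. The resulting multigraph has even degrees. It also connects the whole block, because following parent edges from an unvisited child eventually reaches a visited node. Its length is thus at least $w(\sigma)\tau$. Since $w(\sigma)\ell_v=Mw(\sigma v)$, the walk's own length in this block is at least

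$$\tau\,w(\sigma)-2M\sum_{\sigma v\text{ unvisited}}w(\sigma v).$$

Summing over the visited nodes of level $j$ gives $\tau f_j-2M(f_j-f_{j+1})$. The depot edge contributes at least $2M$, so

$$c(R)\ge2M+\sum_{j=0}^{h-1}\bigl(\tau f_j-2M(f_j-f_{j+1})\bigr)=\tau\sum_{j=0}^{h-1}f_j+2Mf_h\ge h\tau f_h.$$

This proves (8). For any feasible solution of (2)–(4), it follows that

$$\lambda\ge\sum_Rc(R)z_R\ge h\tau\sum_{\sigma\in V^+}w(\sigma)\sum_{R\ni\sigma}z_R\ge h\tau.\qquad\square$$

*Proof of Theorem 1.* We may assume that $\rho+\epsilon$ is rational. Choose constants $\gamma>\rho$ and $h$ with $\gamma(h+2)\le(\rho+\epsilon)h$. By Lemma 6, Gap($\gamma$) is solvable in polynomial time.

Given a TSP instance with optimum $\tau>0$ and a number $L>0$, apply Lemma 7 and set $B=(h+2)L$. If $\tau\le L$, then $\mathrm{OPT}\le B$. If $\tau>(\rho+\epsilon)L$, then $\mathrm{LP}\ge h\tau>\gamma B$. We can therefore distinguish these two cases.

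After scaling the TSP distances to integers, binary search finds an integer $L$ with answer "yes" at $L$ and "no" at $L-1$, where $0$ counts as "no". Then $L\le\tau\le(\rho+\epsilon)L$, so $(\rho+\epsilon)L$ is the required estimate.

Finally, if $\rho<111/110$, choose $\epsilon$ with $\rho+\epsilon<111/110$. The distinguishing algorithm and Theorem 5 then imply $\mathcal P=\mathcal{NP}$. □

## 3 A $(2\ln n-2\ln\ln n+O(1))$-Approximation Algorithm

The algorithm works with a guess $B$ of the optimal makespan. It first computes a distribution of short routes for each vehicle, and then rounds these distributions.

Its subroutine solves rooted $k$-TSP: given a metric, a root and a quota $q$, find a shortest tour through the root and at least $q$ other points. Coincident points are allowed. Let $\beta$ be the approximation ratio of this subroutine. Garg [10] gives $\beta=2$.

**Lemma 8.** *Given $B$ and a rational $\epsilon\in(0,1/2]$, set $T=\lceil mn/\epsilon^2\rceil$. In time polynomial in the input size and $1/\epsilon$, we can either certify that $\mathrm{OPT}>B$, or compute for each vehicle a list of $T$ routes of length at most $\beta B$ such that*

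$$\sum_{k\in K}p_{kv}\ge1-3\epsilon\quad\forall v\in V^+,$$

*where $p_{kv}$ is the fraction of routes in the list of vehicle $k$ that contain $v$.*

*Proof.* Start with weights $\alpha_v=1$ and perform $T$ iterations. In each iteration, put $A=\sum_v\alpha_v$ and $\mu_v=\lfloor n\alpha_v/(\epsilon A)\rfloor$, so that

$$n/\epsilon-n\le\sum_v\mu_v\le n/\epsilon.$$

For each vehicle $k$, replace every $v\in V_k$ by $\mu_v$ coincident points and run the subroutine for every quota. Among the resulting routes of length at most $\beta B$, including the empty route, append one of largest $\mu$-weight to the list of $k$. Let $a_v\le m$ be the number of routes appended in this iteration that contain $v$.

If $B\ge\mathrm{OPT}$, each appended route has at least the $\mu$-weight of that vehicle's optimal route. Hence $\sum_va_v\mu_v\ge\sum_v\mu_v$. If this inequality fails, report $\mathrm{OPT}>B$. Otherwise,

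$$\sum_va_v\alpha_v\ge\frac{\epsilon A}{n}\sum_v\mu_v\ge(1-\epsilon)A. \tag{9}$$

End the iteration by multiplying each $\alpha_v$ by $1-\zeta a_v$, where $\zeta=\epsilon/m$.

By (9), the final total weight is at most $ne^{-\zeta(1-\epsilon)T}$. Since $1-x\ge e^{-(1+\epsilon)x}$ for $0\le x\le\epsilon$, the final weight of $v$ is at least $\exp(-\zeta(1+\epsilon)T\sum_kp_{kv})$. Comparing the two bounds gives

$$\sum_kp_{kv}\ge\frac{1-\epsilon-\ln n/(\zeta T)}{1+\epsilon}\ge\frac{1-2\epsilon}{1+\epsilon}\ge1-3\epsilon.\qquad\square$$

Let $g_v$ be the number of vehicles compatible with customer $v$. For $Y\subseteq V^+$, define

$$\Phi(Y)=\sum_{v\in Y}\frac1{g_v}.$$

Algorithm 1 uses $\Phi$ to control the customers left over after rounding.

```
Algorithm 1: Approximation Algorithm for VRPCC
  input : A VRPCC instance and a guess B
  output: Routes of makespan at most (βt+1)B, or the report "OPT > B"
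1 if 2c(0,v) > B for some customer v then report "OPT > B"
2 Let t be the least positive integer with t·e^t ≥ n
3 Apply Lemma 8 with ε = 1/(60t); stop if it reports "OPT > B"
4 Choose t routes from each vehicle's list so that the set Y of
    unvisited customers has Φ(Y) ≤ 1                       (Lemma 9)
5 Assign the customers of Y to distinct compatible vehicles (Lemma 10)
6 For each vehicle, concatenate its t routes and the round trip to its
    assigned customer, if any
7 Shortcut repeated visits and return the routes
```

**Lemma 9.** *Line 4 can be carried out in polynomial time, allowing a route to be chosen more than once.*

*Proof.* Let every vehicle draw $t$ routes independently and uniformly from its list. Put $\theta=1-3\epsilon=1-1/(20t)$.

At most $g_v$ of the numbers $p_{kv}$ are nonzero, and their sum is at least $\theta$. By the Cauchy–Schwarz inequality, $\sum_kp_{kv}^2\ge\theta^2/g_v$. Using $1-p\le e^{-p-p^2/2}$ for $p\in[0,1]$, we obtain

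$$\Pr[v\in Y]=\prod_k(1-p_{kv})^t\le\exp\left(-t\theta-\frac{t\theta^2}{2g_v}\right).$$

For $b>0$ and $x\ge0$ we have $xe^{-bx}\le1/(eb)$. Apply this with $x=1/g_v$ and $b=t\theta^2/2$, and sum over the customers:

$$\mathbb E[\Phi(Y)]\le ne^{-t\theta}\cdot\frac{2}{et\theta^2}\le\frac{n}{te^t}\cdot\frac{2e^{1/20}}{e\,(0.95)^2}<1.$$

To make the choice deterministic, fix the $mt$ draws one at a time, each time minimizing the conditional expectation of $\Phi(Y)$. This expectation is easy to compute. The conditional probability of $v\in Y$ is zero if a fixed route contains $v$. Otherwise it is $\prod_k(1-p_{kv})^{t_k}$, where $t_k$ counts the remaining draws of vehicle $k$. □

**Lemma 10.** *If $\Phi(Y)\le1$, the customers of $Y$ can be assigned to distinct compatible vehicles in polynomial time.*

*Proof.* Order $Y$ as $v_1,v_2,\dots$ by nondecreasing $g_v$. Then $i/g_{v_i}\le\Phi(Y)\le1$, so $g_{v_i}\ge i$. If we assign the customers in this order, each one still has an unused compatible vehicle. □

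*Proof of Theorem 2.* Algorithm 1 reports $\mathrm{OPT}>B$ only when this is true. Otherwise each vehicle receives $t$ routes of length at most $\beta B$ and at most one round trip of length at most $B$. The makespan is then at most $(\beta t+1)B$.

The distances are integers and the algorithm succeeds for every $B\ge\mathrm{OPT}$. Binary search therefore finds an integer $B$ at which it succeeds, while it fails at $B-1$. This $B$ is at most $\mathrm{OPT}$, and $\beta=2$ gives the ratio $2t+1$.

For $n\ge3$, let $x=\ln n-\ln\ln n+1$. Since $\ln\ln n\le(\ln n)/e$, we have $xe^x=enx/\ln n\ge(e-1)n$. Hence $t\le\lceil x\rceil\le\ln n-\ln\ln n+2$. □

On tree metrics, rooted $k$-TSP is solved exactly by dynamic programming. Taking $\beta=1$ gives the ratio $\ln n-\ln\ln n+3$ there for $n\ge3$. By Theorem 1, general metrics have a strictly larger leading constant than trees unless $\mathcal P=\mathcal{NP}$.

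## 4 The Leading Constant

To prove Theorem 3, we need a converse to Lemma 6. It comes from a bound on the loss in rounding (1)–(4). Let $\Delta=2\max_vc_{0v}$, and note that $\Delta\le\mathrm{OPT}$.

**Lemma 11.** *With $H=1+\ln n$, every instance satisfies*

$$\mathrm{OPT}\le(H+3\sqrt H+1)\max\{\mathrm{LP},\Delta\}.$$

*Proof.* Put $\lambda=\max\{\mathrm{LP},\Delta\}$ and $a=\sqrt H$. Take an optimal solution $z$ of (1)–(4) supported on nonempty routes.

Split each route $R$ with $c(R)>a\lambda$ into at most $\lceil c(R)/(a\lambda)\rceil\le2c(R)/(a\lambda)$ paths of length at most $a\lambda$. Join the ends of each path to the depot, at extra cost at most $\Delta$, and give the new route the weight of $R$. The resulting vector, still called $z$, satisfies (3). Its routes have length at most $(a+1)\lambda$, and its loads are at most $(1+2/a)\lambda$.

Set $x_{kR}=\min\{1,Hz_{kR}\}$ and define

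$$F(x)=\sum_{v\in V^+}\ \prod_{(k,R):\,v\in R}(1-x_{kR}).$$

By (3), $F(x)\le ne^{-H}<1$.

Suppose a vehicle has two fractional coordinates. Move them in opposite directions so that its load $\sum_Rc(R)x_{kR}$ stays fixed. Along this line, each summand of $F$ is either affine or a nonnegative multiple of the product of an increasing and a decreasing affine function. Thus $F$ is concave along the line, and we can make one coordinate integral without increasing $F$.

Repeat until each vehicle has at most one fractional coordinate, and round these up. Now $F(x)$ counts the unvisited customers and is less than $1$, so every customer is visited. Each load is at most

$$H(1+2/a)\lambda+(a+1)\lambda=(H+3\sqrt H+1)\lambda.\qquad\square$$

*Proof of Theorem 3.* The proof of Theorem 1 shows that solving Gap($\gamma$) in polynomial time for some $\gamma<111/110$ would imply $\mathcal P=\mathcal{NP}$. Hence $\rho^*\ge111/110$.

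Next apply Lemma 8 with $\beta=2$ and a fixed $\epsilon<1/3$. If it certifies $\mathrm{OPT}>B$, answer "no". Otherwise, giving each listed route weight $1/((1-3\epsilon)T)$ shows that $\mathrm{LP}\le2B/(1-3\epsilon)$, and we answer "yes". This solves Gap($2/(1-3\epsilon)$), so $\rho^*\le2$.

For the estimation algorithm, fix $\epsilon>0$ and a rational $\gamma\in(\rho^*,\rho^*+\epsilon)$. Then Gap($\gamma$) is solvable in polynomial time. Binary search gives an integer $B$ with answer "yes" at $B$ and "no" at $B-1$, where $0$ counts as "no". Thus $B\le\mathrm{OPT}$ and $\mathrm{LP}\le\gamma B$. By Lemma 11,

$$(H+3\sqrt H+1)\max\{\gamma B,\Delta\}$$

lies between $\mathrm{OPT}$ and $(\gamma+o(1))\ln n\cdot\mathrm{OPT}$.

Finally, suppose a $(\rho^*-\epsilon)\ln n$-estimation algorithm exists. Lemma 6, with $\rho=\max\{1,\rho^*-\epsilon\}<\rho^*$, then solves Gap($\gamma$) in polynomial time for some $\gamma<\rho^*$. This contradicts the definition of $\rho^*$. □

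## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

[2] E. M. Arkin, R. Hassin, and A. Levin. Approximations for minimum and min-max vehicle routing problems. *Journal of Algorithms*, 59(1):1–18, 2006.

[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[4] C. G. Bird. On cost allocation for a spanning tree: A game theoretic approach. *Networks*, 6(4):335–350, 1976.

[5] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. In *APPROX-RANDOM*, pages 72–83, 2004.

[6] M. Chlebík and J. Chlebíková. Weighted amplifiers and inapproximability results for travelling salesman problem. *Journal of Combinatorial Optimization*, 43:1368–1390, 2022.

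[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, pages 624–633, 2014. Full version: arXiv:1305.1979.

[8] G. Even, N. Garg, J. Könemann, R. Ravi, and A. Sinha. Min–max tree covers of graphs. *Operations Research Letters*, 32(4):309–315, 2004.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[10] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *STOC*, pages 396–402, 2005.

[11] I. Gholami, M. T. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

[12] L. Gurvits, N. Klein, and J. Leake. From trees to polynomials and back again: New capacity bounds with applications to TSP. In *ICALP*, 2024.

[13] D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98, 1997.

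[14] A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. In *STOC*, pages 32–45, 2021.

[15] M. Karpinski, M. Lampis, and R. Schmied. New inapproximability bounds for TSP. *Journal of Computer and System Sciences*, 81(8):1665–1677, 2015.

[16] C. S. Martin and M. R. Salavatipour. Minimizing latency of capacitated $k$-tours. *Algorithmica*, 2017.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11(7):221–235, 2015.

[18] A. Nagda, P. Raghavan, and A. Thakurta. Reinforced generation of combinatorial structures: Hardness of approximation. arXiv:2509.18057, 2025.

[19] P. Slavík. A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25(2):237–254, 1997.

[20] A. Srinivasan. New approaches to covering and packing problems. In *SODA*, pages 567–576, 2001.

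[21] P. Toth and D. Vigo. *Vehicle Routing: Problems, Methods, and Applications*. SIAM, 2014.

[22] M. Yu, V. Nagarajan, and S. Shen. An approximation algorithm for vehicle routing with compatibility constraints. *Operations Research Letters*, 46(6):579–584, 2018.
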